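# Optimal Representations under Label Noise: The Limits of the Decodable Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which representation is best for a downstream empirical risk minimizer when labels are noisy. Dubois et al. proved that minimal sufficient representations are optimal for deterministic labels, and expected that determinism could be dropped. We show that it cannot, by solving their representation game for the universal predictive family. With $c$ balanced classes, diffuse inputs and $M$ examples, the best worst-case excess log loss is $\Theta(M^{-4/(c+2)})$ for $c\ge3$ and $\Theta(\log M/M)$ for $c=2$. We also find the exact exponent under every information budget $a\log M$, and show that compression stalls at $M^{-2/(c+1)}$. On a problem with $O(\log M)$ classes, every minimizer of the information bottleneck or of its decodable version has excess risk bounded away from zero, whatever the multiplier. An encoder that keeps an irrelevant feature achieves $O(\log^3M/M)$.

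## 1 Introduction

A representation is useful if a classifier trained on it predicts well from few examples. The usual advice, formalized by the information bottleneck (IB) [1], is to keep what is relevant to the label and discard the rest.

Dubois, Kiela, Schwab and Vedantam [2] turned this advice into a theorem. In their game, Bob chooses an encoder and Alice runs empirical risk minimization (ERM) over a family $\mathcal V$. When labels are a function of the inputs, a $\mathcal V$-minimal $\mathcal V$-sufficient representation makes all of Alice's ERMs optimal. Their decodable information bottleneck (DIB) is an objective for finding such representations. For the universal family $\mathcal U$, they conclude that the representations sought by IB are optimal.

They also state the belief that deterministic labels are not needed, and leave this open [2, Appendix B.3]. Zero excess risk is impossible under noise, since Alice cannot learn even the bias of a coin exactly. What remains to be decided is how small Bob can make her excess risk, and whether compression is the way to do it.

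We answer both questions for $\mathcal U$. The natural strategy is to quantize the class posterior into $k$ cells. This costs $k^{-2/(c-1)}$ in approximation [3, 4] and about $k/M$ in estimation, which balance at $M^{-2/(c+1)}$. Bob can do polynomially better by almost always revealing the input, and very rarely emitting the code of another input. Test inputs then lose almost no information, while the rare emissions determine which training labels Alice averages. Our contributions are the following:

- We determine the value of the game, up to constants, for every distribution with diffuse inputs and a noise floor.
- We find the worst-case rate without assuming a noise floor, using a Hellinger version of Dudley's polytope approximation theorem.
- We determine the exponent of the excess risk as a function of $I(X;Z)/\log M$. The risk falls, stays on a plateau, and then falls again.
- We construct problems on which all IB and DIB solutions fail, and problems on which all near-optimal encoders asymptotically *maximize* DIB's minimality term on the training set.

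## 2 Problem Statement and Background

The main body gives the statements and the ideas behind them. Notation, assumptions and complete proofs are in Appendices A–C.

### 2.1 Problem Set-Up: The Two-Player Game with Noisy Labels

We use the game of [2]. The spaces $\mathcal X,\mathcal Y,\mathcal Z$ are finite, with $c=|\mathcal Y|\ge2$ and $|\mathcal Z|\ge|\mathcal X|$. The posterior $\eta(x)=P_{Y|x}$ is a point of the probability simplex $\Delta$.

1. Alice announces the log loss and the family $\mathcal U$ of all maps $\mathcal Z\to\Delta$.
2. Bob, who knows $P=P_{X,Y}$ and $M$, chooses an encoder $Q(z|x)$.
3. Alice draws $M$ i.i.d. pairs $(x_i,y_i)$ and minimizes $\frac1M\sum_i\mathbb E_{z\sim Q(\cdot|x_i)}[-\log f[z](y_i)]$ over $f\in\mathcal U$.

Her solution is a Nadaraya–Watson average, as in vicinal risk minimization [5]:

$$\hat f[z]=\frac{\sum_iQ(z|x_i)\,\mathbf e_{y_i}}{\sum_iQ(z|x_i)},\tag{1}$$

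where $\mathbf e_y$ is the point mass at $y$. If the denominator vanishes, any value is an ERM, and we use the empirical label frequencies. Lower bounds for this ERM apply to the worst ERM. In our upper bounds the denominator is positive at every code in use, so they hold for all ERMs.

As in [2], every label must occur in the training set. Call this event $\mathcal C$. The best achievable risk is $H(Y|X)$, so the expected **excess risk** and the **value** of the game are

$$\mathrm{Exc}(Q)=\mathbb E\big[\mathrm{KL}(\eta(X)\,\|\,\hat f[Z])\mid\mathcal C\big],\qquad \mathrm{Val}(P)=\inf_Q\mathrm{Exc}(Q).$$

Here $(X,Z)$ is a test pair, independent of the training set.

Fix $0<\kappa\le1/(2c)$. Let $\mathcal P_M$ be the set of problems with balanced classes, $P(Y=y)\ge\kappa$, and diffuse inputs, $P(X=x)\le M^{-3}$. A problem is **$\kappa$-noisy** if $\eta_y(x)\ge\kappa$ for all $x,y$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $c$ and $\kappa$, and $M$ is sufficiently large.

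### 2.2 Sufficiency, Minimality, and the Two Bottlenecks

For $\mathcal U$, the usable information of [6] equals Shannon information. The two objectives are

$$\mathcal L_{\rm IB}=-I(Y;Z)+\beta I(X;Z),\qquad \mathcal L_{\rm DIB}=-I(Y;Z)+\beta I_{\rm Dec},$$

$$I_{\rm Dec}=\frac1c\sum_y\ \operatorname*{avg}_{N:\mathcal X\to\mathcal Y}I\big(N(X);Z\mid Y=y\big).$$

The minimality term $I_{\rm Dec}\in[0,\log c]$ measures how well arbitrary relabelings of a class can be decoded. An encoder is $\mathcal U$-minimal $\mathcal U$-sufficient if it minimizes $I_{\rm Dec}$ among the maximizers of $I(Y;Z)$.

## 3 Methods

We first characterize the value of the game, then compute its worst case, and finally measure how much information Bob must keep.

### 3.1 Leaky Encoders and Best Achievable Performance

By (1), Bob can influence Alice only through the weights she gives to her labels. The examples she averages need not resemble the test input. It is enough that their posteriors have the right mean. Let $h^2(p,q)=\frac12\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$.

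**Definition 1.** A **$t$-weighting** is a function $g:\mathcal X\to[0,M]$ with $\mathbb Eg=1$ and

$$\mathbb E[g^2\eta_y]\le tM\,\mathbb E[g\eta_y]\quad\text{for all }y.\tag{2}$$

The **averaging cost** $\tau(x)$ is the least $t\in(0,1]$ for which some $t$-weighting satisfies $h^2(\eta(x),\mathbb E[g\eta])\le t$.

Roughly, $\tau(x)\le t$ means that $\eta(x)$ can be approximated by averaging at least $1/t$ training labels.

**Theorem 1.** *Every $P\in\mathcal P_M$ satisfies $\mathrm{Val}(P)\lesssim\mathbb E\,\tau(X)$. If $P$ is also $\kappa$-noisy, then $\mathrm{Val}(P)\asymp\mathbb E\,\tau(X)$.*

To attain the bound, Bob partitions $\mathcal X$ into $k$ very small cells $A_z$ and chooses a $t_z$-weighting $g_z$ for each. He uses the **leaky encoder**

$$Q(z|x)=(1-\lambda(x))\,\mathbb 1[x\in A_z]+\frac{g_z(x)+t_z}{kM^3},\tag{3}$$

where $\lambda(x)\le2/M^2$ normalizes the row. A test input almost always receives the code of its own cell. That cell almost never contains a training input, so Alice's weights there are proportional to $g_z+t_z$.

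### 3.2 The Worst-Case Rate

**Theorem 2.**

$$\sup_{P\in\mathcal P_M}\mathrm{Val}(P)\asymp\rho_M:=\begin{cases}(\log M)/M,&c=2,\\ M^{-4/(c+2)},&c\ge3.\end{cases}$$

The expensive posteriors lie near the boundary of the cloud of all posteriors, where few others surround them. The means $\mathbb E[g\eta]$ with $0\le g\le tM$ and $\mathbb Eg=1$ form a convex set, known as a zonoid trimmed region [7]. Any half-space that misses it has probability less than $1/(tM)$. It thus suffices to cover the expensive posteriors with few such half-spaces.

**Proposition 1.** *Let $K\subseteq\Delta$ be nonempty, compact and convex, and let $t\in(0,1]$. Let $S\subseteq\Delta$ be finite, with $h^2(p,q)>t$ for all $p\in S$, $q\in K$. Then $S$ is covered by $O_c(t^{-(c-2)/4})$ half-spaces disjoint from $K$.*

The Euclidean version is Dudley's theorem [8]. The Hellinger version is what log loss requires near the faces of the simplex.

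### 3.3 Information and Generalization

**Theorem 3.** *For every fixed $a>0$,*

$$\sup_{P\in\mathcal P_M}\ \inf_{Q:\ I(X;Z)\le a\log M}\mathrm{Exc}(Q)=M^{-\varphi(a)+o(1)},$$

$$\varphi(a)=\min\left\{\frac{2a}{c-1},\ \max\Big\{\frac2{c+1},\,a-1\Big\},\ \frac4{c+2}\right\}.$$

*The same holds if the constraint is that $Q$ uses at most $M^a$ codes.*

For binary labels the regimes are as follows.

| Budget $a$ | $(0,\frac13]$ | $[\frac13,\frac53]$ | $[\frac53,2]$ | $[2,\infty)$ |
|---|---|---|---|---|
| Exponent $\varphi(a)$ | $2a$ | $2/3$ | $a-1$ | $1$ |
| Encoder | quantizer | quantizer | leaky | leaky |

The plateau comes from one inequality. Let $W=Q(Z|X)/P(Z)$, so that $I(X;Z)=\mathbb E\log W$. On a $\kappa$-noisy problem, Alice's variance is at least a constant times

$$\mathbb E\,\frac{MW}{(M+W)^2}.$$

This is small when $W\ll M$, which is compression. It is also small when $W\gg M$. In the worst case only the second option allows a rate better than $M^{-2/(c+1)}$.

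## 4 Examples

We now examine the two objectives on explicit problems.

### 4.1 Irrelevant Features Can Be Necessary

**Can a good choice of $\beta$ rescue the bottlenecks?** It cannot, even with the population objectives minimized exactly.

**Theorem 4.** *There are $1/(2c)$-noisy problems with inputs $X=(J,\xi)$, where $\xi$ is uniform and independent of $(J,Y)$, with the following properties. Every minimizer of $\mathcal L_{\rm IB}$ or $\mathcal L_{\rm DIB}$, for every $\beta>0$, ignores $\xi$. So does every $\mathcal U$-minimal $\mathcal U$-sufficient encoder. Moreover:*

*(a) For each fixed $c$, there is such a problem on which every encoder that ignores $\xi$ has $\mathrm{Exc}\gtrsim M^{-2/(c+1)}$, while $\mathrm{Val}(P)\lesssim1/M$.*

*(b) For $c=2\lceil8\log M\rceil$, there is such a problem on which every encoder that ignores $\xi$ has $\mathrm{Exc}\ge1/2000$, while $\mathrm{Val}(P)=O(\log^3M/M)$.*

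The encoder's own randomness cannot replace $\xi$. That randomness is averaged out in (1), whereas $\xi$ stays attached to an example and separates it from the test inputs.

### 4.2 Near-Optimal Representations Fit Arbitrary Labels

**How minimal is a near-optimal encoder?** Let $\hat I_{\rm Dec}$ be $I_{\rm Dec}$ computed with the empirical distribution of the training set in place of $P$.

**Proposition 2.** *For fixed $c$, there are problems $P_M\in\mathcal P_M$ on which every sequence of encoders with $\mathrm{Exc}=o(M^{-2/(c+1)})$ has $\hat I_{\rm Dec}\to\log c$ in probability.*

By Theorem 2, this covers all encoders within a constant factor of optimal. The term that DIB penalizes tends to its largest possible value.

## 5 Other Related Work

**Compression and generalization.** The closest work is [2], whose optimality theorem covers deterministic labels. We know of no earlier rate for its game under noise. Upper bounds that reward compression appear in [9–12], and do not claim that compression is optimal. The representation game of [13] has an adversary choosing the task. The first term of $\varphi$ matches the optimal loss from channel quantization [3, 4], a problem without sampling.

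**Interpolation and memorization.** The spike-plus-background shape of (3) is inspired by interpolating kernel estimators [14, 15], and Theorem 3 resembles double descent [16]. Those estimators show that a spike can be harmless. In our game the kernel also randomizes the test input, and the spike is needed. Brown et al. [17] show that a trained model may have to store irrelevant training data. Our encoders never see the training set.

**Weighting and convex geometry.** Definition 1 is related to stable balancing weights [18] and to second-moment bounds for importance sampling [19]. The exponent of Theorem 2 also arises when estimating a convex set from its support function [20]. Our proof of Proposition 1 uses Minty's parametrization of monotone sets [21] and, as in [3], deletes the largest coordinate. It exploits the fact that thin regions need fewer facets, which is sharply quantified in the Euclidean case by [22].

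## 6 Conclusion and Future Work

The optimality of minimal representations does not extend to noisy labels. For the universal family we determined the best possible guarantee and the information needed to reach it. Discarding an irrelevant feature can raise the excess risk from nearly $1/M$ to a constant.

Our results concern log loss and a Bob who knows the distribution, as does the theorem of [2]. They rule out an extension of that theorem to all families, but a particular constrained family may behave better. The value of the game for such families is open. So is the smallest number of encoder samples per example with which Alice can attain $\rho_M$; polynomially many suffice with high probability (Appendix B).

## Broader Impact

This work is theoretical. Leaky encoders nearly identify their inputs, so they are unsuitable where a representation is meant to protect privacy.

## References

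[1] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

[2] Y. Dubois, D. Kiela, D. J. Schwab, R. Vedantam. Learning optimal representations with the decodable information bottleneck. NeurIPS, 2020.

[3] A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1701.02119.

[4] I. Tal. On the construction of polar codes for channels with moderate input alphabet sizes. IEEE Trans. Inf. Theory, 2017.

[5] O. Chapelle, J. Weston, L. Bottou, V. Vapnik. Vicinal risk minimization. NIPS, 2000.

[6] Y. Xu, S. Zhao, J. Song, R. Stewart, S. Ermon. A theory of usable information under computational constraints. ICLR, 2020.

[7] G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. Ann. Statist., 1997.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

[9] O. Shamir, S. Sabato, N. Tishby. Learning and generalization with the information bottleneck. Theoret. Comput. Sci., 2010.

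[10] M. Vera, P. Piantanida, L. Rey Vega. The role of information complexity and randomization in representation learning. arXiv:1802.05355.

[11] K. Kawaguchi, Z. Deng, X. Ji, J. Huang. How does information bottleneck help deep learning? ICML, 2023.

[12] M. Sefidgaran, A. Zaidi, P. Krasnowski. Minimum description length and generalization guarantees for representation learning. arXiv:2402.03254.

[13] N. Uzan, N. Weinberger. A representation-learning game for classes of prediction tasks. arXiv:2403.06971.

[14] M. Belkin, A. Rakhlin, A. Tsybakov. Does data interpolation contradict statistical optimality? AISTATS, 2019.

[15] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

[16] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. PNAS, 2019.

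[17] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.

[18] J. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. JASA, 2015.

[19] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. Stuart. Importance sampling: intrinsic dimension and computational cost. Statist. Sci., 2017.

[20] A. Guntuboyina. Optimal rates of convergence for convex set estimation from support functions. Ann. Statist., 2012.

[21] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

[22] S. Arya, D. Mount. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586.

[23] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math., 2003.

## A Notation

Logarithms are natural unless marked, and $d=c-1$ is the dimension of $\Delta$. Inputs and codes of probability zero are discarded. Expectations such as $\mathbb E[g\eta]$ are over $X$.

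The function $h$ is a metric, $h^2\le1$, and $h^2$ is convex in each argument. We have $h^2(p,q)\ge\|p-q\|_2^2/8$. If all coordinates of $p$ and $q$ are at least $\kappa$, then $h^2(p,q)\le\|p-q\|_2^2/(8\kappa)$.

Summing (2) over $y$ gives $1\le\mathbb Eg^2\le tM$. The choice $g=1$, $t=1$ is always feasible in Definition 1, so the minimum exists by compactness and $1/M\le\tau\le1$. A $t$-weighting is also a $t'$-weighting for $t'\ge t$. Any $g$ with $0\le g\le tM$ satisfies (2).

We use the following inequality [23]. If $V=\sum_iV_i$ has positive mean and the $V_i\ge0$ are independent, then

$$\mathbb P\big(V\le\tfrac12\mathbb EV\big)\le\exp\Big(-\frac{(\mathbb EV)^2}{8\sum_i\mathbb EV_i^2}\Big).\tag{4}$$

Let $\hat\pi_y$ be the empirical frequency of label $y$. Let $\mathcal G\subseteq\mathcal C$ be the event that $\hat\pi_y\ge\kappa/2$ for all $y$. For balanced classes, (4) gives $\mathbb P(\mathcal G)\ge1-\zeta$, where $\zeta=c\,e^{-\kappa M/8}$.

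## B Assumptions

**Balanced classes and diffuse inputs.** These are the only distributional assumptions in the upper bounds. All our hard problems satisfy them.

**Noise floor.** This is used only in lower bounds. We prove those for the bounded quantity

$$B=\mathbb E\|\eta(X)-\hat f[Z]\|_1^2,$$

so they are not caused by infinite log losses. Pinsker's inequality and $\|p-q\|_1^2\le4$ give

$$\mathrm{Exc}(Q)\ge B/2-2\zeta.\tag{5}$$

**Averaging over encoder noise.** The empirical risk of [2] averages exactly over $Z$. Suppose Alice instead draws $kM^7$ codes per example from (3). Each entry of (3) is at least $1/(kM^4)$. By Chernoff's bound, with probability at least $1-2kMe^{-M/3}$, every observed frequency is within a factor $1\pm1/M$ of its mean. Each coordinate of (1) then changes by a factor of at most $(M+1)/(M-1)$, and her risk by at most $3/M$. All our leaky encoders have $k$ polynomial in $M$.

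## C Theoretical Results and Proofs

### C.1 Lemmas for the Upper Bounds

We first bound the loss of a single weighted average.

**Lemma 1.** *Assume balanced classes. Let $t>0$, and let $g\ge0$ satisfy $\mathbb Eg=1$ and (2). Put $m=\mathbb E[g\eta]$ and*

$$f=\frac{\sum_i(g(x_i)+t)\,\mathbf e_{y_i}}{\sum_i(g(x_i)+t)}.$$

*If $h^2(p,m)\le4t$, then $\mathbb E[\mathbb 1_{\mathcal G}\,\mathrm{KL}(p\|f)]\le C_0ct/\kappa$, where $C_0$ is an absolute constant.*

*Proof.* Let $U_y=\frac1M\sum_ig(x_i)\mathbb 1[y_i=y]$ and $F_y=U_y+t\hat\pi_y$, so that $f=F/\sum_yF_y$. Using $\log u\le u-1$ twice, on $\mathcal G$ we have

$$\mathrm{KL}(p\|f)\le\sum_y\Big(p_y\log\frac{p_y}{F_y}-p_y+F_y\Big)\le\sum_y\frac{(p_y-F_y)^2}{F_y}.$$

Fix $y$ and drop the subscript. Since $(\sqrt p-\sqrt m)^2\le8t$,

$$(p-m)^2\le8t(2\sqrt m+\sqrt{8t})^2\le96t(m+t).$$

Hence $(p-F)^2\le3(m-U)^2+300t(m+t)$. By (2), $\mathbb E(m-U)^2\le tm$. By (2) and (4), $\mathbb P(U<m/2)\le e^{-m/(8t)}$.

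On $\mathcal G\cap\{U\ge m/2\}$ we have $F\ge\kappa(m+t)/2$. This event contributes at most $606t/\kappa$ to the expectation.

On $\mathcal G\cap\{U<m/2\}$ we have $F\ge\kappa t/2$ and $(m-U)^2\le m^2$. With $u=m/t$, this event contributes at most

$$\frac{2t}\kappa\big(3u^2+300(u+1)\big)e^{-u/8}=O(t/\kappa).$$

Summing over $y$ finishes the proof. ∎

**Lemma 2 (Leaky encoder).** *Assume balanced classes. Let $A_1,\dots,A_k$ partition $\mathcal X$, with $P(A_z)\le\mu$. Let $t_z\le1$, and let $g_z$ be a $t_z$-weighting with $h^2(\eta(x),\mathbb E[g_z\eta])\le4t_z$ for all $x\in A_z$. Then the encoder (3) satisfies*

$$(1-\zeta)\,\mathrm{Exc}(Q)\le\frac{C_0c}\kappa\sum_zP(A_z)t_z+\Big(M\mu+\frac2{M^2}+\zeta\Big)\log(kM^5).$$

*Proof.* Since $g_z+t_z\le2M$, we have $\lambda(x)\le2/M^2$. Since $t_z\ge1/M$, all entries of $Q$ lie in $[1/(kM^4),1]$. On $\mathcal C$, every coordinate of $\hat f[z]$ is therefore at least $1/(kM^5)$, and the divergence is at most $\log(kM^5)$.

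Use this bound in three cases: a training input lies in the cell of $X$; the code $Z$ is not that cell's index; or $\mathcal G$ fails. Their probabilities are at most $M\mu$, $2/M^2$ and $\zeta$. Otherwise $\hat f[Z]$ is the average of Lemma 1 for the cell of $X$, and we apply that lemma with $p=\eta(X)$. ∎

**Lemma 3.** *There is $C_1=C_1(c)$ such that, for $P\in\mathcal P_M$, $r\in[1/M,1]$ and $\mu\in[M^{-3},1]$:*

*(a) some encoder with at most $C_1r^{-d/2}+2/\mu$ codes has $\mathrm{Exc}\lesssim\mathbb E\tau+r+M\mu\log M$;*

*(b) some encoder with at most $C_1r^{-d/2}$ codes has $\mathrm{Exc}\lesssim(r+r^{-d/2}/M)\log M$.*

*Proof.* The map $p\mapsto\sqrt p$ sends $\Delta$ into a $d$-dimensional sphere. Thus $\Delta$ has a partition into at most $C_1r^{-d/2}$ pieces, within each of which $h^2\le r$. Group the inputs by the piece containing $\eta(x)$.

(a) Split each group greedily into cells of mass at most $\mu$. Two consecutive cells of a group have total mass above $\mu$, which gives the stated count. In each cell choose $x_z$ minimizing $\tau$. Let $g_z$ attain $\tau(x_z)$, and set $t_z=\max\{\tau(x_z),r\}$. The triangle inequality for $h$ gives the hypothesis of Lemma 2. Finally, $\sum_zP(A_z)t_z\le\mathbb E\tau+r$ and $\log(kM^5)\lesssim\log M$.

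(b) Use the $k$ nonempty groups as cells. Set

$$g_z=\frac{\mathbb 1_{A_z}}{P(A_z)},\quad t_z=r+\frac1{MP(A_z)},\quad\lambda=r+\frac kM,\quad Q(z|x)=\frac{\mathbb 1[x\in A_z]+t_zP(A_z)}{1+\lambda}.$$

This is an encoder because $\sum_zt_zP(A_z)=\lambda$. Moreover $Q(z|\cdot)\propto g_z+t_z$ and $g_z\le t_zM$. By convexity, $h^2(\eta(x),\mathbb E[g_z\eta])\le r$ on $A_z$. By Lemma 1, the event $\mathcal G\cap\{X\in A_Z\}$ contributes at most $C_0c\lambda/\kappa$.

The remaining outcomes have probability at most $\lambda+\zeta$. As $t_zP(A_z)\ge1/M$, every coordinate of $\hat f[z]$ is at least $1/(2M^2)$ on $\mathcal C$. They therefore contribute at most $(\lambda+\zeta)\log(2M^2)$. ∎

### C.2 Lemmas for the Lower Bounds

Fix any encoder. Write $\hat f[z]=\sum_iv_i(z)\mathbf e_{y_i}$, with $v_i(z)=1/M$ when the denominator of (1) vanishes. The weights are exchangeable, sum to one, and depend only on the training inputs. Define

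$$s_z=\mathbb E\sum_iv_i(z)^2,\qquad g_z(x)=M\,\mathbb E[v_1(z)\mid x_1=x],\qquad m_z=\mathbb E\hat f[z].$$

Exchangeability and Jensen's inequality give

$$0\le g_z\le M,\qquad\mathbb Eg_z=1,\qquad m_z=\mathbb E[g_z\eta],\qquad\mathbb Eg_z^2\le Ms_z.\tag{6}$$

**Lemma 4 (Bias and variance).** *On a $\kappa$-noisy problem,*

$$B\ge\mathbb E\|\eta(X)-m_Z\|_1^2,\qquad B\ge\frac{2c\kappa}3\,\mathbb Es_Z,\qquad\mathbb Es_Z\ge\mathbb E\frac{MW}{(M+W)^2}.$$

*Proof.* The first claim is Jensen's inequality.

For the second, take a set $T$ of $\lfloor c/2\rfloor$ labels. Under every $\eta(x)$, both $T$ and its complement have probability at least $c\kappa/3$. Given the training inputs, the indicators $\mathbb 1[y_i\in T]$ are thus independent with variance at least $c\kappa/6$. So $\hat f[z](T)$ has conditional variance at least $(c\kappa/6)\sum_iv_i(z)^2$. Now use $\|p-q\|_1\ge2|p(T)-q(T)|$.

For the third, fix $z$ and let $w(x)=Q(z|x)/P(z)$, so that $\mathbb Ew=1$. If $w(x_1)>0$, then $v_1=w(x_1)/(w(x_1)+R)$, where $R=\sum_{i>1}w(x_i)$ has mean $M-1$. Convexity in $R$ gives

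$$s_z=M\,\mathbb Ev_1^2\ge\sum_xP(x)\frac{Mw(x)^2}{(w(x)+M)^2}.$$

Since $P(x)w(x)=P(x|z)$, averaging over $z$ proves the claim. ∎

**Lemma 5 (Distribution of $W$).** *Let $P$ be $1/(2c)$-noisy. Let $\mathcal X_0$ be a disjoint union of sets $\mathcal X_1,\dots,\mathcal X_n$, each of mass at most $1/n$. Suppose $\eta=p_j$ on $\mathcal X_j$, and $\|p_i-p_j\|_1\ge\delta$ for $i\ne j$. Then for all $u,u'>0$,*

$$\mathbb P(X\in\mathcal X_0,\ W\le u)\le\frac un+\frac{4B}{\delta^2},\qquad\mathbb P(u<W\le u')\le12B\Big(\frac Mu+\frac{u'}M\Big).$$

*Proof.* Let $p_{j(z)}$ be a closest point to $m_z$ among the $p_j$. If $X\in\mathcal X_0\setminus\mathcal X_{j(Z)}$, then $\|\eta(X)-m_Z\|_1\ge\delta/2$. By Lemma 4, this has probability at most $4B/\delta^2$. Also,

$$\mathbb P(X\in\mathcal X_{j(Z)},\ W\le u)\le u\sum_zP(z)P(\mathcal X_{j(z)})\le u/n.$$

For the second bound, Lemma 4 gives $\mathbb E[MW/(M+W)^2]\le3B$. When $u<W\le u'$, we have $(M+W)^2/(MW)\le4(M/u+u'/M)$. Apply Markov's inequality. ∎

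### C.3 Theorem 1

The upper bound is Lemma 3(a) with $r=1/M$ and $\mu=M^{-3}$, together with $\tau\ge1/M$.

For the lower bound, fix an encoder. All coordinates of $m_z$ are at least $\kappa$, so (6) shows that $g_z$ is an $(s_z/\kappa)$-weighting. For all $x$ and $z$ it follows that

$$\tau(x)\le\big(s_z+\|\eta(x)-m_z\|_1^2\big)/\kappa,$$

the inequality being trivial if the right side exceeds one. By Lemma 4, $\mathbb E\tau\lesssim B$. Now apply (5), noting that $\zeta=o(1/M)$. ∎

### C.4 Proposition 1

#### C.4.1 Proof Intuition

On a dyadic box, Hellinger distance is controlled by a weighted norm. We choose separating half-spaces greedily. Their normals form a monotone set, so suitable segments along the normals stay far apart, and a volume argument bounds their number. Thin boxes hold fewer segments, which makes the sum over boxes converge.

#### C.4.2 Formal Proof

For $d=1$, two half-lines suffice. Let $d\ge2$, $s=\sqrt t$ and $\varepsilon=c^{-2}$. Split $S$ into $c$ parts according to the position of a largest coordinate, and treat one part. Delete that coordinate, which identifies $\Delta$ with a subset of $\mathbb R^d$.

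To each $p$ assign the powers of two $L_y\le1$ with $L_y/2<\max\{\sqrt{p_y},s\}\le L_y$. Fix $L$, let $S_L$ be the points assigned to it, and put $\ell=\min_yL_y\ge s$. Define

$$\|v\|_L=\max_y|v_y|/L_y,\qquad D(p)=\min_{q\in K}\|p-q\|_L.$$

**Step 1: $D(p)\ge\varepsilon s$ on $S_L$.** Suppose $\|p-q\|_L<\varepsilon s$ for some $q\in K$, and consider a retained coordinate. If $\sqrt{p_y}\ge s$, then $(\sqrt{p_y}-\sqrt{q_y})^2\le(p_y-q_y)^2/p_y\le4\varepsilon^2t$. Otherwise $L_y<2s$, and $(\sqrt{p_y}-\sqrt{q_y})^2\le|p_y-q_y|\le2\varepsilon t$.

The deleted coordinate of $p$ is at least $1/c$ and differs from that of $q$ by at most $d\varepsilon s$. Altogether $2h^2(p,q)\le(2d\varepsilon+cd^2\varepsilon^2)t\le t$, a contradiction.

**Step 2: greedy selection.** By duality, each $p\in S_L$ has a vector $\nu$ with

$$\sum_y|\nu_y|L_y=1,\qquad\langle\nu,p\rangle-\max_{q\in K}\langle\nu,q\rangle=D(p).$$

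At any other point $p'$, the same difference is at most $D(p')$. The half-space $\{v:\langle\nu,v\rangle>\max_{q\in K}\langle\nu,q\rangle\}$ contains $p$ and misses $K$.

Scan $S_L$ in increasing order of $D$. Keep a point unless the half-space of an earlier kept point contains it. The kept half-spaces cover $S_L$. For kept points $p_i,p_j$ with $i<j$,

$$\langle\nu_i,p_i-p_j\rangle\ge D(p_i)\ge\varepsilon s,\qquad\langle\nu_j,p_j-p_i\rangle\ge D(p_j)-D(p_i)\ge0.$$

Consequently,

$$\langle\alpha\nu_i-\alpha'\nu_j,\ p_i-p_j\rangle\ge\varepsilon s\quad\text{for all }\alpha,\alpha'\in[1,2].\tag{7}$$

**Step 3: rescaling.** To each kept pair $(p,\nu)$ assign the powers of two $A_y$ with

$$A_y/2<\max\{|\nu_y|L_y^2,\ell\}\le A_y.$$

Then $\ell\le A_y\le L_y$. Fix the vector $A$, let $A_*=\max_yA_y$, and define

$$\tilde p_y=p_y\sqrt{A_y}/L_y^2,\qquad\tilde\nu_y=\nu_yL_y^2/\sqrt{A_y}.$$

This preserves (7), and $|\tilde p_y|,|\tilde\nu_y|\le\sqrt{A_y}$.

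We claim that $\|\tilde\nu\|_2\ge\sqrt{A_*}/d$. If $A_*>\ell$, a coordinate attaining $A_*$ has $|\nu_y|L_y^2>A_*/2$, so $|\tilde\nu_y|>\sqrt{A_*}/2$. If $A_*=\ell$, a coordinate with $|\nu_y|L_y\ge1/d$ has $|\tilde\nu_y|\ge\sqrt\ell/d$.

**Step 4: counting.** Consider the segments $\{\tilde p+\alpha\tilde\nu:1\le\alpha\le2\}$ of the pairs assigned to $A$. By (7) and $\|v+v'\|_2^2\ge4\langle v,v'\rangle$, they are at mutual distance at least $2\sqrt{\varepsilon s}$. The open cylinders of radius $\sqrt{\varepsilon s}$ around them are therefore disjoint.

Each cylinder has volume $\gtrsim s^{(d-1)/2}\sqrt{A_*}$. Since $\varepsilon s\le A_y$, each lies in $\prod_y[-4\sqrt{A_y},4\sqrt{A_y}]$. Their number is thus

$$\lesssim s^{-(d-1)/2}\,\frac{\prod_y\sqrt{A_y}}{\sqrt{A_*}}\le s^{-(d-1)/2}\sqrt\ell.$$

The last inequality uses $d\ge2$, $\min_yA_y=\ell$ and $A_y\le1$.

For $\ell=2^{-j}$ there are at most $(j+1)^{2d}$ pairs $(L,A)$. Since $\sum_j(j+1)^{2d}2^{-j/2}$ converges, the total number of half-spaces is $O_c(t^{-(d-1)/4})$. ∎

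### C.5 Theorem 2

**Upper bound.** For $t\in[1/M,1]$, let

$$K_t=\{\mathbb E[g\eta]:0\le g\le tM,\ \mathbb Eg=1\}.$$

This set is nonempty, compact and convex, and each such $g$ is a $t$-weighting. So $\tau(x)>t$ implies $h^2(\eta(x),q)>t$ for all $q\in K_t$.

A half-space $H$ disjoint from $K_t$ has $P(\eta\in H)<1/(tM)$. Otherwise $g=\mathbb 1[\eta\in H]/P(\eta\in H)$ would give a point of $H\cap K_t$. Proposition 1 now yields

$$\mathbb P(\tau(X)>t)\lesssim t^{-(d+3)/4}/M.$$

With $t_0=M^{-4/(d+3)}$, we obtain $\mathbb E\tau\le t_0+\int_{t_0}^1\mathbb P(\tau>t)\,dt\lesssim\rho_M$. Apply Theorem 1.

**Lower bound.** Given $p_1,\dots,p_n\in\Delta$ with all coordinates at least $1/(2c)$, their *uniform problem* has $X=(J,\xi)$ uniform on $[n]\times[M^3]$ and $\eta(X)=p_J$. It is $1/(2c)$-noisy and belongs to $\mathcal P_M$. By Theorem 1 it suffices to bound $\tau$ from below. Let $g$ attain $t=\tau(x)$ for an input with $J=j$.

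For $d\ge2$, take $n=\lceil M^{(d-1)/(d+3)}\rceil$. Place the $p_j$ on the Euclidean sphere of radius $1/(2c)$ about the center of $\Delta$, within its affine hull, at mutual distance at least $\delta\gtrsim n^{-1/(d-1)}$.

- If $\mathbb E[g\mathbb 1_{J=j}]\ge1/2$, Cauchy–Schwarz gives $tM\ge\mathbb Eg^2\ge n/4$.
- Otherwise, let $\nu$ be the outer unit normal at $p_j$. Since $\langle\nu,p_j-p_i\rangle=c\|p_j-p_i\|_2^2$, we get $\langle\nu,p_j-\mathbb E[g\eta]\rangle\ge c\delta^2/2$. Hence $t\gtrsim\delta^4$.

In both cases $t\gtrsim M^{-4/(d+3)}$.

For $d=1$, take $n=\lfloor M^{1/3}\rfloor$, and let $p_j$ have first coordinate $1/4+j/(2n)$.

- If $\mathbb E[g\mathbb 1_{J\le4j}]\ge1/2$, then $tM\ge n/(16j)$.
- Otherwise $\mathbb E[gJ]\ge2j$, so $t\gtrsim j^2/n^2\ge n/(jM)$.

Averaging over $j$ gives $\mathbb E\tau\gtrsim M^{-1}\sum_{j\le n}1/j\gtrsim(\log M)/M$. ∎

### C.6 Theorem 3

An encoder with $k$ codes has $I(X;Z)\le\log k$. We therefore prove the upper bound under the constraint on codes, and the lower bound under the constraint on information.

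**Upper bound.** Lemma 3(b) with $r=\max\{(C_1M^{-a})^{2/d},M^{-2/(d+2)}\}$ uses at most $M^a$ codes. It achieves the exponent $\min\{2a/d,\,2/(d+2)\}$.

Lemma 3(a) with $r=\max\{(2C_1M^{-a})^{2/d},1/M\}$ and $\mu=\max\{4M^{-a},M^{-3}\}$ also uses at most $M^a$ codes. Since $\mathbb E\tau\lesssim\rho_M$, it achieves the exponent $\min\{2a/d,\,a-1,\,4/(d+3)\}$. The larger of the two exponents is $\varphi(a)$.

**Lower bound.** Let $P^{(n)}$ be the uniform problem on $n$ grid points, with $\ell_1$ separation $\delta\gtrsim n^{-1/d}$. Lemma 5 applies to it with $\mathcal X_0=\mathcal X$. Since $w\log w\ge-1$, the event $W<1$ contributes at least $-1$ to $\mathbb E\log W$. So for $u\ge1$,

$$I(X;Z)\ge\mathbb P(W>u)\log u-1.\tag{8}$$

Let $b>\varphi(a)$. Suppose that, for infinitely many $M$, every problem in $\mathcal P_M$ has an encoder with $I(X;Z)\le a\log M$ and $\mathrm{Exc}\le M^{-b}$. By (5), these encoders have $B\le3M^{-b}$. At least one of the following cases holds.

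*Case 1: $b>4/(d+3)$.* This contradicts Theorem 2.

*Case 2: $b>2a/d$.* Choose $a<a_1<a_2<db/2$ and $n=\lceil M^{a_2}\rceil$. On $P^{(n)}$, Lemma 5 gives

$$\mathbb P(W\le M^{a_1})\lesssim M^{a_1-a_2}+M^{2a_2/d-b}\to0.$$

Then (8) gives $I(X;Z)\ge(a_1-o(1))\log M$, a contradiction.

*Case 3: $b>2/(d+2)$ and $b>a-1$.* Take $n=\lceil M^{d/(d+2)}\rceil$, $u=n/\log M$ and $u'=M^{1+b}/\log M$. Both bounds in Lemma 5 tend to zero, so $\mathbb P(W\le u')\to0$. Then (8) gives $I(X;Z)\ge(1+b-o(1))\log M$, again a contradiction. ∎

### C.7 Theorem 4

**Construction.** Let $n\le M$, and let $q_1,\dots,q_n\in\Delta$ have $\ell_1$ separation at least $2\delta$. Add $c$ further indices $y\in\mathcal Y$, with $q_y=\mathbf e_y$. Let $J$ be uniform on $[n]$ with probability $1/2$, and uniform on $\mathcal Y$ otherwise. Let $\xi$ be independent and uniform on the integers modulo $M^3$. Set

$$\eta(J,\xi)=\tfrac12q_J+\tfrac1{2c}(1,\dots,1).$$

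This problem is $1/(2c)$-noisy, and we take $\kappa=1/(2c)$. In both parts of the theorem, $2c\le M$ and $\zeta\le M^{-2}$ for large $M$.

**Bottleneck solutions ignore $\xi$.** Given $Q$, let $Q^\sigma(z|j,\xi)=Q(z|j,\xi+\sigma)$, and let $\bar Q$ be the average over all shifts $\sigma$. All these encoders induce the same law of $(J,Y,Z)$. Shifts preserve $P$ and permute the labelings, so every $Q^\sigma$ has the same $I(X;Z)$ and $I_{\rm Dec}$ as $Q$.

Both $I(X;Z)$ and each term of $I_{\rm Dec}$ equal a fixed entropy minus an average of posterior entropies. The averaging weights, $P(z)$ or $P(z|y)$, are the same for all these encoders. The posterior under $\bar Q$ is the average of the posteriors under the $Q^\sigma$. By concavity of entropy, neither penalty is larger for $\bar Q$ than for $Q$.

If $Q\ne\bar Q$, then $Q^\sigma(z|x)$ varies with $\sigma$ for some $x,z$. So does the posterior probability of $X=x$ given $z$, with or without conditioning on a label. Strict concavity, applied to $X$ and to the labeling $\mathbb 1[X=x]$, makes both penalties strictly smaller for $\bar Q$. Since $I(Y;Z)$ is unchanged, every encoder listed in the theorem satisfies $Q=\bar Q$.

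**Ignoring $\xi$ is costly.** Let $\mathcal X_0=\{J\in[n]\}$. If $Q$ ignores $\xi$, then $P(z)\ge Q(z|j)/(2n)$ for $j\in[n]$, so $W\le2n$ on $\mathcal X_0$. Lemma 5 with $u=n/4$ and $u'=2n$ gives

$$\frac12\le\frac14+\frac{4B}{\delta^2}+\frac{72BM}n.\tag{9}$$

For (a), take $n=\lceil M^{d/(d+2)}\rceil$ grid points, with $\delta\gtrsim n^{-1/d}$. Then (9) and (5) give $\mathrm{Exc}\gtrsim M^{-2/(d+2)}$.

For (b), let $l=\lceil8\log M\rceil$ and $\mathcal Y=[l]\times\{0,1\}$. By Hoeffding's inequality, a Hamming ball of radius $l/4$ contains at most an $e^{-l/8}\le1/M$ fraction of $\{0,1\}^l$. We can therefore greedily choose $n=M$ words at mutual distance at least $l/4$. To a word $\omega$ assign the uniform distribution on $\{(i,\omega_i):i\in[l]\}$. These distributions have $\ell_1$ separation at least $1/2$, so we may take $\delta=1/4$. Now (9) gives $B\ge1/544$, and (5) gives $\mathrm{Exc}\ge1/2000$.

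**Keeping $\xi$ is cheap.** Apply Lemma 2 with singleton cells, so that $k=(n+c)M^3$ and $\mu=M^{-3}$. For the cell of $(j,\xi)$, use

$$g=2c\sum_{y\in\mathcal Y}q_j(y)\,\mathbb 1[J=y],\qquad t=2c/M.$$

Then $\mathbb Eg=1$, $g\le tM$ and $\mathbb E[g\eta]=\eta(j,\xi)$. Lemma 2 gives $\mathrm{Exc}=O(c^3/M)$ with an absolute constant. This proves both upper bounds. ∎

### C.8 Proposition 2

Take $P_M=P^{(n)}$ with $n=\lceil M^{d/(d+2)}\rceil$. By (5), $\theta=BM^{2/(d+2)}$ tends to zero, and it is positive by Lemma 4. Lemma 5 with $u=n\sqrt\theta$ and $u'=M^{1+1/(d+2)}$ gives $\mathbb P(W\le u')\to0$.

Choose a training index $i$ uniformly, and draw $Z\sim Q(\cdot|x_i)$. The pair $(x_i,Z)$ has the law of $(X,Z)$, and the other training inputs are independent of it. By Markov's inequality, each other input has $Q(Z|x_j)/P(Z)>u'$ with probability at most $1/u'$. So $\arg\max_jQ(Z|x_j)$ recovers $i$, except with probability at most

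$$\epsilon_M=\mathbb P(W\le u')+M/u'\to0.$$

With probability tending to one, the training set has three properties:

- Its inputs are distinct.
- Every class has at least $M/(4c)$ examples.
- The error of this decoding rule, given the training set, is at most $\sqrt{\epsilon_M}$.

Within each class, every labeling $N$ can then be decoded from $Z$ with error at most $4c\sqrt{\epsilon_M}$. By Fano's inequality, the empirical entropy $H(N(X)\mid Z,Y=y)$ tends to zero, uniformly over $N$ and $y$.

A uniformly random labeling gives independent uniform labels to distinct inputs. By the law of large numbers, the average over $N$ of the empirical entropy $H(N(X)\mid Y=y)$ tends to $\log c$. Hence $\hat I_{\rm Dec}\to\log c$ in probability. ∎
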